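\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Hol}{\operatorname{Hol}}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Mean ergodic theorem for holomorphic mappings]
{The strong mean ergodic theorem for holomorphic mappings of the Hilbert ball, and its exact range among bounded symmetric domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Ces\`aro means of every orbit of every holomorphic self-mapping of the open unit ball of a complex Hilbert space converge in norm. Among bounded symmetric domains, realized as unit balls, only the Hilbert balls have this property. If only mappings with a fixed point are admitted, exactly the finite dimensional domains and the Lie balls are added to the list. Norm convergence also holds in the ball of any uniformly convex complex Banach space for mappings fixing the origin, and it can fail there when the fixed point lies elsewhere. The same method gives strong convergence, without semi-compactness, of an implicit iterative process with summable errors and with steps bounded away from $0$ and $1$. This last result concerns commuting holomorphic mappings which fix the centre of a uniformly convex ball or a common point of the Hilbert ball.
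\vskip 0.3cm \noindent
{\it Mathematics Subject Classification}: 47H25; 46G20; 47H10; 32M15\\
{\it Key words}: Nonlinear ergodic theorem; holomorphic mapping; Hilbert ball; Lie ball; implicit iteration process with errors.
\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be the open unit ball of a complex Banach space $X$. We write $\Hol(B)$ for the set of holomorphic mappings $T:B\to B$, $\Hol_0(B)$ for the set of those with $T0=0$, and $F(T)$ for the fixed point set of $T$. The following two notions are the subject of this paper.

\begin{definition}
\begin{itemize}
\item[(i)] A self-mapping $T$ of a convex subset of $X$ is \emph{mean ergodic} if the Ces\`aro means $\frac1n\sum_{i=0}^{n-1}T^ix$ converge in the norm of $X$ for every $x$ in its domain.
\item[(ii)] A sequence $\{x_n\}$ is \emph{strongly almost convergent} to $p\in X$ if $\frac1n\sum_{i=k}^{k+n-1}x_i\to p$ in norm, uniformly in $k\ge0$.
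\end{itemize}
\end{definition}

Linear contractions of reflexive spaces are mean ergodic. For a nonexpansive mapping with a fixed point in a Hilbert space, Baillon \cite{B75} proved that the Ces\`aro means converge weakly; see Bruck \cite{Br} for uniformly convex spaces with a Fr\'echet differentiable norm. In Hilbert space the convergence is strong under symmetry assumptions such as oddness \cite{B76,Wi}. In general it is not, even for firmly nonexpansive mappings \cite{BT}.

The same gap appears in the iterative approximation of fixed points. Extending the schemes of Xu and Ori \cite{XO} and Sun \cite{Sun}, Mukhamedov and Saburov \cite{MS} considered the implicit process with errors
\begin{equation}\label{scheme}
\left\{\begin{aligned}
x_n&=\alpha_nx_{n-1}+\beta_nT_{j(n)}^{k(n)}y_n+\gamma_nu_n,\\
y_n&=\widehat\alpha_nx_n+\widehat\beta_nI_{j(n)}^{k(n)}x_n+\widehat\gamma_nv_n,
\end{aligned}\right.\qquad n\ge1,
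\end{equation}
where $n=(k(n)-1)N+j(n)$ and $1\le j(n)\le N$. Their mappings are uniformly Lipschitzian and of asymptotically quasi-nonexpansive type. They obtained weak convergence under Opial's condition and demiclosedness, and strong convergence when one of the mappings is semi-compact.

The example given in \cite{MS} is the pair
\[
Tx=(0,x_1^4,x_2^4,\dots),\qquad Ix=(0,x_1^2,x_2^2,\dots)
\]
on the ball of $\ell_2$. Over the complex field both mappings belong to $\Hol_0(B)$. By the Schwarz lemma and the Cauchy estimates, every member of $\Hol_0(B)$ satisfies $\|Tx\|\le\|x\|$ and is uniformly Lipschitzian on smaller balls. Such a mapping need not be nonexpansive, odd or semi-compact. For instance,
\[
Tx=(0,f_1(x_1),f_2(x_2),\dots),\qquad f_k(z)=z\frac{z+c_k}{1+c_kz},\qquad c_k=1-2^{-k},
\]
has none of these properties. It is natural to ask whether holomorphy alone can replace compactness and symmetry in strong convergence theorems.

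Goebel and Reich \cite{GR82,GR} obtained weak convergence theorems for iterates in the Hilbert ball. Stachura \cite{St} showed that the iterates of a fixed point free holomorphic mapping of this ball need not converge. Ergodic theorems for mappings which are nonexpansive in the hyperbolic metric were studied by Shafrir \cite{Sh}. For the ergodic theory of holomorphic mappings under spectral assumptions on the derivative we refer to \cite{ERS}.

We shall prove the following results, which need no compactness or spectral assumption.
\begin{itemize}
\item[(a)] Every holomorphic self-mapping of a Hilbert ball is mean ergodic (Theorem \ref{hilbert}).
\item[(b)] No other unit ball which is a bounded symmetric domain has this property. For mappings with a fixed point, the property holds on such a ball exactly when it is finite dimensional, a Hilbert ball or a Lie ball (Theorem \ref{class}).
\item[(c)] If $X$ is uniformly convex, every $T\in\Hol_0(B)$ is mean ergodic (Theorem \ref{criterion}). The origin cannot be replaced by an arbitrary fixed point (Remark \ref{renorm}).
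\item[(d)] Under the conditions on steps and errors in Theorem \ref{implicit}, the process \eqref{scheme} converges strongly for commuting holomorphic mappings which fix the centre of a uniformly convex ball or a common point of a Hilbert ball.
\end{itemize}

The main idea is that the tail of a nonlinear orbit stays close, for all future times, to an orbit of the derivative. In uniformly convex spaces we deduce this from an inequality of Harris \cite{Ha}. The Lie ball is not strictly convex and needs a different argument, in which the noncompactness of an orbit supplies the missing rigidity. The fixed point free half of (a) uses only hyperbolic nonexpansiveness, as in the setting of \cite{Sh}. We include a short proof of that half but claim no novelty for it.

\section{Preliminaries}

All spaces below are complex, $E$ is the identity operator and $\D$ is the open unit disc. We use the following standard facts freely. If $S\in\Hol_0(B)$, then $\|Sx\|\le\|x\|$ and $\|S'(0)\|\le1$. For $r<1$, all members of $\Hol(B)$ have a common Lipschitz constant on $rB$. A pointwise limit of locally uniformly bounded holomorphic mappings is holomorphic. Finally, a holomorphic mapping $B\to rB$ with $r<1$ has a unique fixed point, which attracts all its orbits (Earle and Hamilton \cite{EH}).

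\begin{definition}[see \cite{Gl}]
The space $X$ is \emph{complex uniformly convex} if, for bounded sequences $\{u_i\}$ and $\{w_i\}$, the condition $\sup_{|\zeta|\le1}\|u_i+\zeta w_i\|-\|u_i\|\to0$ implies $w_i\to0$.
\end{definition}

Uniformly convex spaces have this property, and so do the spaces $L^1(\mu)$ \cite{Gl}. The next lemma is a form of the inequality of Harris \cite{Ha}.

\begin{lemma}\label{harris}
Let $S\in\Hol_0(B)$, $\|x\|\le r<1$ and $c=(1-r)/2$. If $u$ is either $Sx$ or $S'(0)x$, then
\[
\|u+\zeta c\,(Sx-S'(0)x)\|\le\|x\|\qquad(|\zeta|\le1).
\]
In particular, if $X$ is complex uniformly convex, then $F(S)=B\cap\ker(E-S'(0))$.
\end{lemma}

\begin{proof}
Let $s=\|x\|>0$ and let $\ell\in X^*$ have norm one. The function $g(\lambda)=\ell(S(\lambda x/s))/\lambda$ maps $\D$ into $\overline\D$. For $\lambda\in\{0,s\}$ the Schwarz--Pick lemma gives
\[
|g(s)-g(0)|\le s\,|1-\overline{g(0)}g(s)|\le s\bigl(1-|g(\lambda)|^2+|g(s)-g(0)|\bigr).
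\]
Hence $|g(\lambda)|+c|g(s)-g(0)|\le1$. Since $sg(s)=\ell(Sx)$ and $sg(0)=\ell(S'(0)x)$, the inequality follows. If one of the two vectors equals $x$, take it as $u$; complex uniform convexity then forces $Sx=S'(0)x$.
\end{proof}

We also need the splitting theorem of Jacobs, de Leeuw and Glicksberg.

\begin{lemma}[see \cite{Kr,JL}]\label{split}
Let $A$ be a linear contraction of a reflexive space $X$. Then $X=X_r\oplus X_s$ with closed invariant summands, where $X_r$ is the closed span of the eigenvectors with unimodular eigenvalues. For $v\in X_s$, a subsequence of $\{A^nv\}$ tends weakly to zero, and
\[
\sup_{\|\ell\|\le1}\frac1n\sum_{i=0}^{n-1}|\ell(A^iv)|\to0 .
\]
\end{lemma}

For a bounded scalar or vector sequence $y=\{y_n\}$ put
\[
[y]=\limsup_{n\to\infty}\ \sup_{k}\frac1n\sum_{i=k}^{k+n-1}\|y_i\|,\qquad\text{so that }[y]\le\limsup_n\|y_n\|.
\]
Let $\W$ be the set of bounded scalar sequences which are $[\,\cdot\,]$-limits of finite sums $\sum c_j\lambda_j^n$ with $|\lambda_j|=1$. Let $\V$ be the set of bounded sequences $\{y_n\}\subset X$ such that $\{\lambda^ny_n\}$ is strongly almost convergent whenever $|\lambda|=1$. Both are linear spaces containing the constant sequences. They are unaffected by shifts and by changes of finitely many terms, and they are $[\,\cdot\,]$-closed among bounded sequences.

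We say that a bounded sequence $\{x_n\}$ \emph{follows} a linear contraction $A$ if
\begin{equation}\label{follow}
\lim_{n\to\infty}\ \sup_{m\ge0}\|x_{n+m}-A^mx_n\|=0 .
\end{equation}
This is an almost-orbit of $A$ in the sense of \cite{Br}.

\begin{lemma}\label{weights}
\begin{itemize}
\item[(i)] If $w\in\W$ and $\inf|w_n|>0$, then $1/w\in\W$.
\item[(ii)] If $w\in\W$ and $y\in\V$, then $wy\in\V$.
\item[(iii)] If $X$ is reflexive and $\{x_n\}$ follows a linear contraction $A$, then $\{x_n\}\in\V$ and $\{\ell(x_n)\}\in\W$ for every $\ell\in X^*$.
\end{itemize}
\end{lemma}

\begin{proof}
The estimate $[ww'-pp']\le\|w'\|_\infty[w-p]+\|p\|_\infty[w'-p']$ shows that $\W$ is closed under products. So $\W$ is a unital $C^*$-subalgebra of $\ell_\infty$, which gives (i). Assertion (ii) is clear for $w_n=\lambda^n$, and extends by linearity and closedness.

By \eqref{follow} and closedness, it suffices to prove (iii) for $x_n=A^nv$. The first claim is then the linear mean ergodic theorem for the contractions $\lambda A$. The second holds for eigenvectors, hence for $v\in X_r$. For $v\in X_s$, Lemma \ref{split} applied to the functionals $\ell\circ A^k$ gives $[\{\ell(A^nv)\}]=0$.
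\end{proof}

\begin{lemma}\label{compact}
If $T\in\Hol(B)$ and the closure $K$ of $\{T^nx\}$ is a compact subset of $B$, then $\{T^nx\}$ is strongly almost convergent.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\{T^n|_K\}$ is relatively compact in $C(K,X)$. It is an orbit of the linear contraction $f\mapsto f\circ T$. By the mean ergodic theorem \cite{Kr}, its Ces\`aro means converge uniformly on $K$ to a $T$-invariant function. Evaluate this at the points $T^kx$.
\end{proof}

Let $H$ be a Hilbert space with norm $|\cdot|$. For each point $a$ of its ball there is a biholomorphic automorphism of the ball
\begin{equation}\label{mobH}
\varphi_a(y)=a+\Lambda_a\frac{y}{1+\ip ya},
\end{equation}
where $\Lambda_a$ is an invertible linear operator. The sets $\varphi_a(r\overline B)$, $r<1$, are closed and convex. Each lies in a ball $r'B$ with $r'<1$, and each such ball lies in one of them \cite{GR}.

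\begin{lemma}[see {\cite[Chapter 2]{GR}}]\label{wolff}
Let $B$ be a Hilbert ball, $T\in\Hol(B)$, and
\[
\sigma(x,y)=\frac{(1-|x|^2)(1-|y|^2)}{|1-\ip xy|^2}.
\]
Then $\sigma(Tx,Ty)\ge\sigma(x,y)$. If $F(T)=\emptyset$, then $\sup_k|T^k0|=1$, and there is a unit vector $e$ such that $|1-\ip xe|^2/(1-|x|^2)$ does not increase along orbits.
\end{lemma}

Now let $H$ carry a conjugation $y\mapsto\bar y$. Put
\begin{gather*}
q(y)=\ip y{\bar y},\qquad \|y\|^2=|y|^2+\sqrt{|y|^4-|q(y)|^2},\\
h(y,w)=1-2\ip yw+q(y)\overline{q(w)},\qquad h(y)=h(y,y).
\end{gather*}
The space $(H,\|\cdot\|)$ is a \emph{spin factor}, and its ball $B$ is a \emph{Lie ball}. We have $|y|\le\|y\|\le\sqrt2|y|$, and $\|y\|^2$ is the larger root of $t^2-2|y|^2t+|q(y)|^2$. Hence, for $y\in B$,
\begin{equation}\label{hformula}
h(y)=(1-\|y\|^2)(1-2|y|^2+\|y\|^2),\qquad (1-\|y\|^2)^2\le h(y)\le1 .
\end{equation}
If $w_i\to0$ weakly and $|w_i|\to\eta$, then $|y+w_i|^2\to|y|^2+\eta^2$ and $\limsup|q(y+w_i)|\le|q(y)|+\eta^2$. Since $|q(y)|\le|y|^2$, it follows that
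\begin{equation}\label{auc}
\liminf_i\|y+w_i\|^2\ge\|y\|^2+\eta^2 .
\end{equation}
The function $h$ has no zeros in $B\times B$, and the M\"obius automorphisms of the Lie ball are
\begin{equation}\label{mobL}
\varphi_a(y)=a+\Lambda_a\frac{y+q(y)\bar a}{h(y,-a)},\qquad a\in B
\end{equation}
(see \cite{K83,Chu}). Here $\Lambda_a=\varphi_a'(0)$ is the square root of the Bergman operator. It is invertible and equals $\sqrt{h(a)}\,E$ on $\{a,\bar a\}^\perp$. The polynomial $\lambda\mapsto h(y,-\bar\lambda a)$ has degree at most two and no zeros with $|\lambda|\,\|a\|<1$. Therefore $|h(y,-a)|\ge(1-\|a\|)^2$.

By Kaup's theorem \cite{K83}, the bounded symmetric domains are, up to biholomorphic equivalence, the unit balls of $JB^*$-triples. We always use this realization. We need the following facts about a $JB^*$-triple $X$ with triple product $\{\cdot,\cdot,\cdot\}$.

\begin{lemma}[see \cite{K81,K83,FR,BLPR,Chu}]\label{triple}
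\begin{itemize}
\item[(i)] The automorphisms of $B$ act transitively, and the linear operator $x\mapsto\{b,b,x\}$ has norm $\|b\|^2$.
\item[(ii)] The closed subtriple generated by one element is isometrically isomorphic to $C_0(\Omega)$ with the product $f_1\bar f_2f_3$, where $\Omega\subset(0,\infty)$ and $\Omega\cup\{0\}$ is compact.
\item[(iii)] If $u=\{u,u,u\}$, then $P_ux=x-2\{u,u,x\}+\{u,\{u,x,u\},u\}$ is linear and $\|\lambda u+P_ux\|\le\max(|\lambda|,\|x\|)$.
\item[(iv)] If all the subtriples in (ii) are finite dimensional, then $X$ is a finite $\ell_\infty$-sum of finite dimensional spaces, spin factors and operator spaces $\mathcal L(\C^r,H)$. If they all have dimension at most one, then $X$ is a Hilbert space.
\end{itemize}
\end{lemma}

\section{Main results}

We begin with the approximation of nonlinear trajectories by linear ones. The mapping may change at every step, as it does in \eqref{scheme}.

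\begin{lemma}\label{linear}
Let $X$ be complex uniformly convex, $g_n\in\Hol_0(B)$, $x_0\in B$ and $x_n=g_n(x_{n-1})$. Then
\[
\lim_{n\to\infty}\ \sup_{m>n}\|x_m-g_m'(0)\cdots g_{n+1}'(0)x_n\|=0 .
\]
\end{lemma}

\begin{proof}
Let $m_i>n_i\to\infty$, and let $w_i$ be the corresponding differences. Apply Lemma \ref{harris} to $S=g_{m_i}\circ\dots\circ g_{n_i+1}$ and $x=x_{n_i}$, with $r=\|x_0\|$. We get
\[
0\le\sup_{|\zeta|\le1}\|x_{m_i}+\zeta cw_i\|-\|x_{m_i}\|\le\|x_{n_i}\|-\|x_{m_i}\| .
\]
The right side tends to zero because $\|x_n\|$ is nonincreasing. Hence $w_i\to0$.
\end{proof}

This yields a general criterion.

\begin{theorem}\label{criterion}
Let $X$ be complex uniformly convex and $T\in\Hol_0(B)$. Then $T$ is mean ergodic if and only if $A=T'(0)$ is mean ergodic. In that case every orbit of $T$ is strongly almost convergent to a fixed point of $T$. In particular, this conclusion holds for all $T\in\Hol_0(B)$ when $X$ is uniformly convex.
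\end{theorem}

\begin{proof}
Necessity follows from $A^nx=\frac1{2\pi}\int_0^{2\pi}e^{-\ii\theta}T^n(e^{\ii\theta}x)\,d\theta$ and dominated convergence.

Conversely, let $P$ be the ergodic projection of $A$, and let $x_n=T^nx$. By Lemma \ref{linear}, $\varepsilon_n=\sup_m\|x_{n+m}-A^mx_n\|\to0$. The sequence $\{A^mx_n\}_m$ is strongly almost convergent to $Px_n$, so
\[
\limsup_{m\to\infty}\ \sup_k\Bigl\|\frac1m\sum_{i=k}^{k+m-1}x_i-Px_n\Bigr\|\le\varepsilon_n .
\]
Thus $\{Px_n\}$ is a Cauchy sequence, and $\{x_n\}$ is strongly almost convergent to its limit $p$. Since $\|p\|\le\|x\|$ and $Ap=p$, Lemma \ref{harris} gives $Tp=p$. The last assertion holds because uniformly convex spaces are reflexive.
\end{proof}

In the Hilbert ball no assumption on fixed points is needed.

\begin{theorem}\label{hilbert}
Let $B$ be the open unit ball of a complex Hilbert space. For every $T\in\Hol(B)$ and $x\in B$, the sequence $\{T^nx\}$ is strongly almost convergent to a point of $\overline B$.
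\end{theorem}

\begin{proof}
Put $x_n=T^nx$. Suppose first that $Ta=a$. Then $y_n=\varphi_a^{-1}(x_n)$ is an orbit of $\varphi_a^{-1}T\varphi_a\in\Hol_0(B)$, so it follows a linear contraction by Lemma \ref{linear}. By Lemma \ref{weights}, $\{y_n\}\in\V$ and $\{1/(1+\ip{y_n}a)\}\in\W$, and their product lies in $\V$. Now \eqref{mobH} gives $\{x_n\}\in\V$.

Suppose that $F(T)=\emptyset$. Fix a Banach limit $M$, and let $\mu$ be the probability measure on $[0,1]$ with $\int f\,d\mu=M_nf(|x_n|)$ for continuous $f$. The function $\Phi(y)=M_n\sigma(x_n,y)$ satisfies $\Phi(Ty)\ge\Phi(y)$ by Lemma \ref{wolff}. Also
\[
\Phi(y)\le\int_{[0,1]}\frac{(1-s^2)(1-|y|^2)}{(1-s|y|)^2}\,d\mu(s).
\]
The integrand is at most one and tends to zero for each $s\in[0,1]$ as $|y|\to1$. Since $\sup_k|T^k0|=1$, we obtain $\Phi(0)\le\inf_k\Phi(T^k0)=0$.

So every Banach limit of $1-|x_n|^2$ vanishes. By Lorentz's theorem \cite{Lo}, this means that $[\{1-|x_n|^2\}]=0$. With $e$ as in Lemma \ref{wolff},
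\[
|x_n-e|^4\le4|1-\ip{x_n}e|^2\le C(1-|x_n|^2).
\]
H\"older's inequality gives $[\{x_n-e\}]=0$, which finishes the proof.
\end{proof}

For the classification we need a substitute for Lemma \ref{linear} in the Lie ball. It must also control the quadratic term in \eqref{mobL}, which is not weakly continuous.

\begin{proposition}\label{lie}
Let $B$ be a Lie ball, $T\in\Hol_0(B)$, $A=T'(0)$, $x\in B$ and $x_n=T^nx$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\{x_n\}$ is relatively compact;
\item[(ii)] $\{x_n\}$ follows $A$, and $\{q(x_n)\}\in\W$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $r=\|x\|>0$. Put $c=(1-r)/2$ and $d=\lim\|x_n\|$, and split $X$ as in Lemma \ref{split}.

\emph{Step 1. If $A^nv\to0$ for all $v\in X_s$, then (i) holds.}
In this case every orbit of $A$ is relatively compact. Suppose that $k_i\to\infty$, $x_{k_i}\to b$ weakly and $|x_{k_i}-b|\to\eta$. We must show that $\eta=0$.

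Fix $n$ and pass to a subsequence along which $A^{k_i-n}x_n$ converges in norm, say to $z_n$. Apply Lemma \ref{harris} to $T^{k_i-n}$ at $x_n$. Taking $u=x_{k_i}$ and testing with a functional which norms $x_{k_i}$, we get
\[
\|A^{k_i-n}x_n\|\ge\|x_{k_i}\|-(\|x_n\|-\|x_{k_i}\|)/c .
\]
Hence $\liminf_n\|z_n\|\ge d$. Taking $u=A^{k_i-n}x_n$ and $\zeta=\pm1$, we get
\[
\limsup_i\bigl\|z_n+\zeta c(b-z_n)+\zeta c(x_{k_i}-b)\bigr\|\le\|x_n\| .
\]
For one of the two signs, $\|z_n+\zeta c(b-z_n)\|\ge\|z_n\|$. So \eqref{auc} gives $\|z_n\|^2+c^2\eta^2\le\|x_n\|^2$. Letting $n\to\infty$ yields $\eta=0$.

From now on we assume that some $v\in X_s$ has $\lim\|A^nv\|=1$, and we prove (ii).

\emph{Step 2. For each $m$ there is a holomorphic function $\psi_m:B\to\C$ with}
\begin{equation}\label{potential}
\psi_m(0)=1,\qquad|\psi_m(y)|^2h(y)\le h(T^my)\qquad(y\in B).
\end{equation}
Let $\{w_i\}$ be a weakly null subsequence of $\{A^nv\}$, and put $S=T^m$. The mapping $\varphi_{Sy}^{-1}S\varphi_y$ belongs to $\Hol_0(B)$, so
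\[
\|\Lambda_{Sy}^{-1}S'(y)w_i\|\le\|\Lambda_y^{-1}w_i\| .
\]
The operators $\Lambda_a^{-1}-h(a)^{-1/2}E$ have finite rank, and both $\{w_i\}$ and $\{S'(y)w_i\}$ are weakly null. Therefore
\[
\limsup_i\|S'(y)w_i\|^2\le h(Sy)/h(y).
\]
Choose functionals $\ell_i$ of norm one with $\ell_i(A^mw_i)=\|A^mw_i\|$; these numbers tend to one. The functions $y\mapsto\ell_i(S'(y)w_i)$ are holomorphic and locally uniformly bounded. Their limit $\psi_m$ along a free ultrafilter satisfies \eqref{potential}.

By \eqref{hformula}, $|\psi_m(y)|\le(1-\|y\|^2)^{-1}$. In particular $\psi_m'(0)=0$. Next, average \eqref{potential} with $m=1$ over the circle $\{te^{\ii\theta}y\}$, on which $h$ is constant. The mean of $|\psi_1|^2$ is at least one, so $1-2t^2|y|^2\le1-2t^2|Ay|^2+O(t^3)$ as $t\to0$. Thus $A$ is also a contraction in the Hilbert norm:
\begin{equation}\label{hcontr}
|Ay|\le|y|\qquad(y\in X).
\end{equation}

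\emph{Step 3. The orbit follows $A$.}
Put
\[
\Delta_m(y,w)=h(T^my,T^mw)-\psi_m(y)\overline{\psi_m(w)}\,h(y,w),\qquad \delta_m(y)=\Delta_m(y,y).
\]
These kernels are holomorphic in $y$ and antiholomorphic in $w$. They are bounded on $\rho B\times\rho B$, uniformly in $m$, for each $\rho<1$. From \eqref{potential}, $h\le1$ and $1-s\le-\log s$ we obtain
\begin{equation}\label{defect}
0\le\delta_m(y)\le\log h(T^my)-\log h(y)-2\log|\psi_m(y)| .
\end{equation}

Let $f_n(\lambda)=T^n(\lambda x/r)$ for $\lambda\in\D$. Then $\|f_n(\lambda)\|\le|\lambda|$ and $f_n(r)=x_n$. Let $J_n(\rho)\le0$ be the mean of $\log h(f_n(\lambda))$ over $|\lambda|=\rho$. The mean of $\log|\psi_m(f_n(\lambda))|$ is nonnegative by subharmonicity. Hence \eqref{defect} gives
\[
0\le\frac1{2\pi}\int_0^{2\pi}\delta_m(f_n(\rho e^{\ii\theta}))\,d\theta\le J_{n+m}(\rho)-J_n(\rho).
\]
So $J_n(\rho)$ increases to a finite limit, and the integrals tend to zero as $n\to\infty$, uniformly in $m$.

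Take any sequences $n_i\to\infty$ and $m_i\ge0$, and define on $\D\times\D$
\begin{align*}
G_i(\lambda,\mu)&=\Delta_{m_i}\bigl(f_{n_i}(\lambda),f_{n_i}(\mu)\bigr),\\
K_i(\lambda,\mu)&=\frac{\partial}{\partial\bar t}\Big|_{t=0}\Delta_{m_i}\bigl(f_{n_i}(\lambda),f_{n_i}(\mu)+tx_{n_i}\bigr).
\end{align*}
Both sequences are locally uniformly bounded and holomorphic in $(\lambda,\bar\mu)$. A function of this kind which vanishes for $\lambda=\mu$ vanishes identically. Every locally uniform limit point of $\{G_i\}$ is nonnegative on the diagonal and has zero mean there over each circle $|\lambda|=\rho$. By Montel's theorem, $G_i\to0$.

Now fix $\lambda$. The functions $t\mapsto\delta_{m_i}(f_{n_i}(\lambda)+tx_{n_i})$ are nonnegative on a fixed disc $|t|<t_0$, and their second derivatives there are bounded by a constant $C$. By Taylor's formula, their gradients at $0$ have length at most $G_i(\lambda,\lambda)/s+Cs$ for every $0<s<t_0$. Hence $K_i(\lambda,\lambda)\to0$, and Montel's theorem gives $K_i\to0$.

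Evaluate at $(\lambda,\mu)=(r,0)$, writing $n=n_i$ and $m=m_i$. Since $\psi_m'(0)=0$,
\begin{align*}
G_i(r,0)&=1-\psi_m(x_n),\\
K_i(r,0)&=-2\ip{x_{n+m}}{A^mx_n}+2\psi_m(x_n)|x_n|^2 .
\end{align*}
Thus $\psi_m(x_n)\to1$ and $\ip{x_{n+m}}{A^mx_n}-|x_n|^2\to0$. From $G_i(r,r)\to0$ we get $h(x_{n+m})-h(x_n)\to0$. Both $\|x_{n+m}\|$ and $\|x_n\|$ tend to $d<1$, so \eqref{hformula} gives $|x_{n+m}|^2-|x_n|^2\to0$. Using \eqref{hcontr}, we conclude that
\[
|x_{n+m}-A^mx_n|^2\le|x_{n+m}|^2-2\operatorname{Re}\ip{x_{n+m}}{A^mx_n}+|x_n|^2\to0 .
\]
This proves \eqref{follow}.

\emph{Step 4. The sequence $\{q(x_n)\}$ belongs to $\W$.}
By Step 3 it is enough to show that $\{q(A^ny)\}\in\W$ for every $y\in X$. The norms $\|A^ny\|$ and $|A^ny|$ are both nonincreasing, so $\lim|q(A^ny)|$ exists.

Suppose that this limit is zero on all of $X_s$. For $y=y_r+y_s$ we then have
\[
q(A^ny)=q(A^ny_r)+2\ip{A^ny_s}{\overline{A^ny_r}}+o(1).
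\]
If $y_r$ is a finite sum of eigenvectors with unimodular eigenvalues, the right side is in $\W$ by Lemma \ref{weights}. The general case follows by uniform approximation.

Otherwise there is a weakly null subsequence $\{w_i\}$ of an orbit in $X_s$ such that, after scaling,
\[
|w_i|\to1,\qquad|Aw_i|\to1,\qquad q(w_i)\to\tau\ne0,\qquad q(Aw_i)\to\omega\tau,
\]
where $|\omega|=1$. For any $z$, the number $t=\|z\|^2$ satisfies $t^2-2|z|^2t+|q(z)|^2=0$. Since $t\ge\|Az\|^2$, it also satisfies $t^2-2|Az|^2t+|q(Az)|^2\ge0$. Subtracting, and using $t\le2|z|^2$ and \eqref{hcontr}, we find
\[
|q(z)|^2-|q(Az)|^2\le4|z|^2\bigl(|z|^2-|Az|^2\bigr).
\]
Put $z=y+\zeta w_i$ and let $i\to\infty$:
\[
|q(y)+\zeta^2\tau|^2-|q(Ay)+\zeta^2\omega\tau|^2\le4\bigl(|y|^2+|\zeta|^2\bigr)\bigl(|y|^2-|Ay|^2\bigr).
\]
Divide by $|\zeta|^2$ and let $\zeta\to\infty$ along a suitable ray. This gives
\[
|\tau|\,|q(Ay)-\omega q(y)|\le2\bigl(|y|^2-|Ay|^2\bigr)\qquad(y\in X).
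\]
Along an orbit of $A$ the right side telescopes. So $\omega^{-n}q(A^ny)$ converges, and $\{q(A^ny)\}\in\W$.
\end{proof}

We can now determine the bounded symmetric domains on which the holomorphic mean ergodic theorem holds.

\begin{theorem}\label{class}
Let $B$ be the open unit ball of a $JB^*$-triple $X$.
\begin{itemize}
\item[(i)] Every $T\in\Hol(B)$ is mean ergodic if and only if $B$ is a Hilbert ball.
\item[(ii)] Every $T\in\Hol(B)$ with $F(T)\ne\emptyset$ is mean ergodic if and only if $B$ is finite dimensional, a Hilbert ball or a Lie ball.
\end{itemize}
In the positive cases all orbits are strongly almost convergent. In the negative cases even weak convergence of the Ces\`aro means can fail.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Hilbert balls are covered by Theorem \ref{hilbert}. Let $Ta=a$, and let $\varphi_a$ be an automorphism with $\varphi_a(0)=a$. Then $y_n=\varphi_a^{-1}(T^nx)$ is an orbit of a member of $\Hol_0(B)$, so $\|y_n\|\le\|y_0\|$. If $\{y_n\}$ is relatively compact, Lemma \ref{compact} applies to $\{T^nx\}$. This settles the finite dimensional case.

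In the Lie ball it remains to consider case (ii) of Proposition \ref{lie}. By Lemma \ref{weights}, $\{y_n+q(y_n)\bar a\}\in\V$ and $\{h(y_n,-a)\}\in\W$. The latter sequence is bounded away from zero. So \eqref{mobL} and Lemma \ref{weights} give $\{T^nx\}\in\V$.

\emph{Necessity in (i).} A counterexample on the ball of a subspace extends to $B$ whenever the subspace is the range of a projection of norm one: we compose it with that projection. If $X$ is not a Hilbert space, Lemma \ref{triple}(ii),(iv) provides an isometric copy of $\C\oplus_\infty\C$ in $X$. By the Hahn--Banach theorem it is the range of such a projection.

Let $\kappa$ map $\D$ conformally onto the upper half-plane, with $\kappa(0)=\ii$. Define a self-mapping of $\D^2$ by
\[
T(z,w)=\bigl(\kappa^{-1}(\kappa(z)+1),\ \kappa(z)^{\ii}\bigr),
\]
with the principal branch of the power. The second coordinate of $T^n(0,0)$ is $n^{\ii}+o(1)$. Its Ces\`aro means equal $n^{\ii}/(1+\ii)+o(1)$ and diverge.

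\emph{Necessity in (ii).} Let $X$ be infinite dimensional, and neither a Hilbert space nor a spin factor.

Suppose first that all subtriples generated by one element are finite dimensional. We claim that $X$ contains $\C\oplus_\infty\ell_2$ isometrically as the range of a projection of norm one. By Lemma \ref{triple}(iv), either $X=\mathcal L(\C^r,H)$ with $r\ge2$, or $X$ is a nontrivial $\ell_\infty$-sum with an infinite dimensional summand $Y$ of one of the listed types. In the first case, compress to a block diagonal consisting of a $1\times1$ block and an infinite column.

In the second case it suffices to find $\ell_2$ as the range of a projection of norm one in $Y$. For $Y=\mathcal L(\C^r,H)$ take a column. For a spin factor, first project orthogonally onto the closed span of a sequence of real orthonormal vectors $e_k$. Then apply $(E-\ii J)/2$, where $Je_{2k-1}=e_{2k}$ and $Je_{2k}=-e_{2k-1}$. Both projections are averages of two isometries of the spin norm. On the final range $q=0$, so the norm there is $\sqrt2|\cdot|$. This proves the claim.

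Let $R$ be the right shift of $\ell_2$, and put
\begin{equation}\label{Q}
Q(w)=\sum_k\eta_kw_k^2,
\end{equation}
where $\{\eta_k\}\subset\{0,1\}$ has divergent Ces\`aro means. The mapping $T(z,w)=(Q(w),Rw)$ preserves the ball of $\C\oplus_\infty\ell_2$ and fixes the origin. The first coordinate of $T^n(0,e_1/2)$ is $\eta_n/4$, so $T$ is a counterexample.

Suppose now that $X$ has a subtriple $C_0(\Omega)$ as in Lemma \ref{triple}(ii) with $\Omega$ infinite. If some $t\in\Omega$ is not isolated, choose $b\in C_0(\Omega)$ with $0\le b\le1$ which equals $1$ exactly at $t$. The linear contraction $Tx=\{b,b,x\}$ has $T^nb=b^{2n+1}$. These functions tend pointwise to a discontinuous function, so their Ces\`aro means have no weak limit.

If $\Omega$ is discrete, let $e_0,e_1,\dots$ be the indicator functions of its points, and put $u_n=e_0+\dots+e_n$. Extend the coordinate functional of $e_0$ to $\ell\in X^*$ with norm one. Following the construction of \cite{FLW}, put
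\[
Tx=\sum_{n\ge1}2^{-n}\bigl(\ell(x)u_n+P_{u_n}x\bigr).
\]
This is a linear contraction by Lemma \ref{triple}(iii). It preserves $C_0(\Omega)=c_0$, where $(Tx)_0=x_0$ and $(Tx)_k=2^{1-k}x_0+(1-2^{1-k})x_k$ for $k\ge1$. So $T^ne_0$ tends coordinatewise to $(1,1,\dots)\notin c_0$, and again the Ces\`aro means have no weak limit.
\end{proof}

We return to the implicit process.

\begin{theorem}\label{implicit}
Let $X$ be uniformly convex, and let $T_j,I_j\in\Hol(B)$, $1\le j\le N$, have a common fixed point $a$. Assume that $a=0$ or that $X$ is a Hilbert space. Assume also that the $2N$ derivatives at $a$ commute with each other, as they do when the mappings commute. Let the six sequences of coefficients in \eqref{scheme} lie in $[0,1]$, and suppose that
\begin{itemize}
\item[(i)] $\alpha_n+\beta_n+\gamma_n=\widehat\alpha_n+\widehat\beta_n+\widehat\gamma_n=1$;
\item[(ii)] $\beta_n,\widehat\beta_n\in[b,1-b]$ for some $b>0$;
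\item[(iii)] $\sum(\gamma_n+\widehat\gamma_n)<\infty$, $\sup\|u_n\|<1$ and $\sup\|v_n\|<1$.
\end{itemize}
Then for each $x_0\in B$ the process \eqref{scheme} defines a unique sequence in $B$, and this sequence converges strongly to a point of $F=\bigcap_j(F(T_j)\cap F(I_j))$.
\end{theorem}

\begin{proof}
Let $\varphi=E$ if $a=0$, and $\varphi=\varphi_a$ otherwise. Choose $r<1$ so that $K=\varphi(r\overline B)$ contains $x_0$ and all $u_n,v_n$. This closed convex set is invariant under every member of $\Hol(B)$ which fixes $a$.

After substitution of $y_n$, the right side of the equation for $x_n$ is a holomorphic function of $x_n$. It maps $B$ into a smaller ball, since $\beta_n<1$, and it preserves $K$ if $x_{n-1}\in K$. By the Earle--Hamilton theorem and induction, $x_n$ exists, is unique and lies in $K$.

In the same way, for $x\in B$ let $g_n(x)$ be the solution $z$ of
\begin{equation}\label{exact}
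z=(1-\beta_n)x+\beta_nT_j^k\bigl((1-\widehat\beta_n)z+\widehat\beta_nI_j^kz\bigr),\qquad j=j(n),\ k=k(n).
\end{equation}
The mapping $g_n$ is a pointwise limit of holomorphic successive approximations. So $g_n\in\Hol(B)$, and $g_n(a)=a$. Put $G_{m,n}=g_m\circ\dots\circ g_{n+1}$.

\emph{The linearized process.} Let $A_j$, $C_j$ and $L_n$ be the derivatives at $0$ of $\varphi^{-1}T_j\varphi$, $\varphi^{-1}I_j\varphi$ and $\varphi^{-1}g_n\varphi$. The $A_j$ and $C_j$ are commuting contractions. Differentiating \eqref{exact} gives
\[
L_n=(1-\beta_n)\sum_{i\ge0}\beta_n^i\bigl((1-\widehat\beta_n)A_j^k+\widehat\beta_n(A_jC_j)^k\bigr)^i .
\]
Let $U$ be $A_j$ or $A_jC_j$. In this convex combination both $E$ and $U^k$ have weight at least $b^3$. In $L_{n+N}$ the same holds for $E$ and $U^{k+1}$. Hence, with $\theta=2b^6$,
\[
L_nL_{n+N}=\theta\,U^k\frac{E+U}2+(1-\theta)R_n,
\]
where $R_n$ is a contraction in the closed algebra generated by the $A_j$ and $C_j$. The binomial formula gives
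\[
\Bigl\|\Bigl(\frac{E+U}2\Bigr)^i(E-U)\Bigr\|\le d_i:=2^{1-i}\binom i{\lfloor i/2\rfloor},\qquad d_i\to0 .
\]
If the product $L_m\cdots L_{n+1}$ contains $M$ disjoint pairs of factors as above, then
\[
\|L_m\cdots L_{n+1}(E-U)\|\le\sum_{i=0}^M\binom Mi\theta^i(1-\theta)^{M-i}d_i .
\]
This tends to zero as $m\to\infty$. The same follows for $U=C_j$, since $E-C_j=(E-A_jC_j)-C_j(E-A_j)$.

Let $P$ be the product of the ergodic projections of all the $A_j$ and $C_j$. It projects onto their common fixed space, on which each $L_n$ is the identity. The range of $E-P$ lies in the closed span of the ranges of the operators $E-A_j$ and $E-C_j$. Therefore $L_m\cdots L_{n+1}\to P$ strongly as $m\to\infty$, for every $n$.

\emph{The process without errors.} Fix $l$ and $z\in K$, and put $z_m=\varphi^{-1}(G_{m,l}z)$. By Lemma \ref{linear} and the last paragraph, $\limsup_m\|z_m-Pz_n\|\to0$ as $n\to\infty$. So $z_m$ converges to a point of $r\overline B$ in the range of $P$. By Lemma \ref{harris}, $G_{m,l}z$ converges to a point of $F\cap K$.

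\emph{The errors.} The mappings $T_j^k$ have a common Lipschitz constant on $K$. Comparing \eqref{scheme} with \eqref{exact}, we obtain $x_n=g_n(x_{n-1}+e_n)$ for large $n$, with $\|e_n\|\le C(\gamma_n+\widehat\gamma_n)$. For large $n$ the points $x_{n-1}$ and $x_{n-1}+e_n$ lie in a fixed smaller ball, on which all $G_{m,i}$ have a common Lipschitz constant $C'$. Hence
\[
\|x_m-G_{m,n}x_n\|\le\sum_{i=n}^{m-1}\|G_{m,i}(x_i+e_{i+1})-G_{m,i}x_i\|\le C'\sum_{i>n}\|e_i\| .
\]
The last sum tends to zero as $n\to\infty$. Thus $\{x_m\}$ is a Cauchy sequence, and its limit lies in the closed set $F\cap K$.
\end{proof}

\begin{remark}\label{renorm}
Theorem \ref{hilbert} can fail after an arbitrarily small uniformly convex renorming, even for a mapping with a fixed point. So the assumption $T0=0$ in Theorem \ref{criterion} cannot be weakened to $F(T)\neq\emptyset$.

Write the points of the Hilbert space $\C\oplus\C\oplus\ell_2$ as $x=(t,z,w)$. Let $\chi$ be a smooth function on $[0,1]$ which vanishes near $0$ and equals one on $[1/8,1]$. With $Q$ from \eqref{Q}, put
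\[
p(x)=\chi\Bigl(\frac{|t|^2}{|x|^2}\Bigr)\frac{Q(w)}t,\qquad \|x\|_\varepsilon^2=|t|^2+|w|^2+|z-\varepsilon p(x)|^2,
\]
where $p(x)=0$ if $t=0$. Then $p(\lambda x)=\lambda p(x)$ for $\lambda\in\C$. The function $\|x\|_\varepsilon^2-|x|^2$ is $O(\varepsilon)|x|^2$, and its second real derivative is uniformly $O(\varepsilon)$ off the origin. So $\|x\|_\varepsilon^2-|x|^2/2$ is convex for small $\varepsilon>0$. Consequently $\|\cdot\|_\varepsilon$ is a uniformly convex norm within a factor $1+O(\varepsilon)$ of $|\cdot|$.

On its ball define the holomorphic mapping
\[
T(t,z,w)=\Bigl(\frac12,\ 2\varepsilon Q(w'),\ w'\Bigr),\qquad w'=\frac{3Rw}{4-2t}.
\]
Since $|w|^2<1-|t|^2\le\frac43|1-t/2|^2$, we have $|w'|^2<3/4$. For small $\varepsilon$ this gives $|Tx|^2<2$, hence $p(Tx)=2Q(w')$ and $\|Tx\|_\varepsilon^2=\frac14+|w'|^2<1$. Thus $T$ maps the ball into itself, and it fixes $(1/2,0,0)$. The second coordinate of $T^n(1/2,0,e_1/2)$ is $\varepsilon\eta_{n+1}/2$ for $n\ge1$, and its Ces\`aro means diverge.
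\end{remark}

\end{document}
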